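# LONG-TIME CONVERGENCE OF MONTE CARLO ESTIMATORS FOR PROBABILISTIC INTEGRATORS OF STRUCTURALLY STABLE DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Monte Carlo estimators built on a Runge–Kutta method of order $q$ perturbed by noise of variance $h^{2p+1}$. The known bounds on their mean square error (MSE) grow exponentially with the final time $T$. We remove this growth for all dissipative ordinary differential equations (ODEs) satisfying a strong transversality condition, which allows saddles, limit cycles, chaos and coexisting attractors. For a smooth initial density, the bias is $O(Th^{\min\{2p,q\}})$ and the variance due to the noise is $O(Th^{2p})$. Both factors $T$ disappear if ensembles relax fast enough near each attractor. We apply the result to Bayesian inverse problems, and show that linear growth is optimal and that transversality cannot be dropped.

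## 1. Introduction

Probabilistic integrators represent the discretization error of an ODE solver by a random perturbation of each step [6]. Their output is a probability measure, which is accessed by sampling. They are of particular interest in long simulations, where a single numerical trajectory may be unreliable.

Abdulle and Garegnani [1] bounded the MSE of the resulting Monte Carlo estimators, and concluded that few samples suffice for small time steps. The analysis has since been extended to random time steps [2], to strong errors under weaker hypotheses [13], and to posterior distributions [10, 14]. These estimates concern a fixed time interval. The constants for the integrators come from Gronwall's lemma, so the bounds give no information beyond times of order $\log(1/h)$.

In this work we replace the exponential factor by $T$, and under a relaxation hypothesis by a constant, with no loss of order in $h$. The result covers all Axiom A flows with strong transversality, that is, the structurally stable flows. The initial distribution may overlap several basins of attraction and their possibly fractal boundaries. We also separate the two sources of variance, and find that one realization of the noise can serve a whole ensemble of initial values, even for chaotic dynamics.

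The closest long-time results that we know are of three kinds. First, deterministic errors stay bounded near a stable equilibrium [20] and grow linearly along a stable cycle [5], and structurally stable phase portraits persist under discretization [12]. Second, stationary averages of stochastic equations can be approximated with full order [17, 21], but there the noise does not vanish with $h$. Third, the stationary statistics of a hyperbolic attractor depend differentiably on the vector field [19], and perturbations of time-one maps of Anosov flows are studied in [7, 22]. These results do not give weak error bounds at arbitrary times for a general structurally stable flow.

Our proof borrows several ideas. Reading transversality on covectors goes back to Mañé [16]. Measuring regularity in cones of frequencies is due, in dynamics, to Baladi and Tsujii [3]. Related spaces were built for Anosov flows in [8] and for Axiom A flows with strong transversality in [18]. We use an elementary variant whose lower-order term is the $L^1$ or the supremum norm, neither of which can grow along the evolution. We combine it with a quantitative form of Hörmander's criterion for multiplying distributions [11] and with the telescoping argument of [21].

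Section 2 contains the setting and the assumptions. The main result is proved in Section 3 and applied to Bayesian inference in Section 4. Section 5 tests its sharpness on two problems, and Section 6 concludes.

## 2. Probabilistic methods for structurally stable ODEs

Let $C_b^\infty$ be the class of smooth functions that are bounded together with each derivative. We consider

$$
u'=f(u),\qquad u(0)=U_0\in\mathbb R^d, \tag{1}
$$

with flow $\Phi_t$, and a real observable $\varphi$. We assume $f,\varphi\in C_b^\infty$. Under the assumptions below all trajectories stay near a compact set, so any smooth data can be cut off to meet this requirement.

Let $\Psi_h$ be a Runge–Kutta method of order $q\ge1$, let $t_k=kh$, and let $T=Nh$. The method of [6] is

$$
U_{k+1}=G_k(U_k):=\Psi_h(U_k)+\xi_k. \tag{2}
$$

**Assumption 2.1.** The $\xi_k$ are independent of each other and of $U_0$. For some $p>1/2$ they satisfy $\mathbb E\xi_k=0$ and $\mathbb E|\xi_k|^2\le Ch^{2p+1}$. Moreover, $|\xi_k|=o(h)$ uniformly in $k$ and in the realization.

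Gaussian noise is treated in Remark 3.10. Throughout, we write

$$
r=\min\{2p,q\}.
$$

The result to be improved is the following [1, Theorem 3.3].

**Theorem 2.2** (Abdulle and Garegnani). *Let $d=1$, and let the noise be i.i.d. and centred, with variance $Qh^{2p+1}$ and $p>1$. Under the smoothness and stability hypotheses of [1], the mean $\hat Z$ of $M$ independent copies of $\varphi(U_N)$ satisfies*

$$
\operatorname{MSE}(\hat Z)\le C_T\big(h^{2r}+M^{-1}(\operatorname{Var}U_0+h^{2p})\big). \tag{3}
$$

The constant $C_T$ obtained there is exponential in $T$.

We need two standard facts. Taylor's formula in $h$ gives $\|\Psi_h-\Phi_h\|_{C^\ell}\le C_\ell h^{q+1}$ for every $\ell$. Hence $\Delta_k=G_k-\Phi_h$ satisfies

$$
\|\Delta_k\|_{C^\ell}=o(h),\qquad \|\mathbb E\Delta_k\|_{C^\ell}\le Ch^{r+1},\qquad \mathbb E\|\Delta_k\|_{C^\ell}^2\le C(h^{2p+1}+h^{2q+2}). \tag{4}
$$

For small $h$, the maps $F_{k,n}=G_{k+n-1}\circ\dots\circ G_k$ are diffeomorphisms. Gronwall's lemma, applied to these maps and their derivatives, gives

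$$
\|F_{k,n}-\Phi_{nh}\|_{C^\ell}+\|F_{k,n}^{-1}-\Phi_{-nh}\|_{C^\ell}=o(1)\quad\text{for bounded } nh, \tag{5}
$$

uniformly in $k$ and in the noise.

We call a compact set $K$ *trapping* if $\Phi_t(K)\subset\operatorname{int}K$ for all $t>0$. For such a set, a fixed $t\ge0$ and small $h$,

$$
F_{k,n}(K)\subset\Phi_t(K)\quad\text{whenever } nh\ge t+1. \tag{6}
$$

To see this, split the time interval into pieces with lengths in $[t+1,2t+4]$. By (5) and the inclusion $\Phi_{t+1}(K)\subset\operatorname{int}\Phi_t(K)$, each piece maps $K$ into $\Phi_t(K)\subset K$.

Let $E^s(x)$ and $E^u(x)$ be the spaces of vectors $v$ such that $D\Phi_t(x)v\to0$ as $t\to+\infty$ and as $t\to-\infty$, respectively.

**Assumption 2.3** (Transversality). There is a trapping set $K$ such that, at every point $x$ of $A=\bigcap_{t\ge0}\Phi_t(K)$,

$$
E^s(x)+E^u(x)+\mathbb Rf(x)=\mathbb R^d. \tag{7}
$$

The sum need not be direct. The tangent spaces of strong stable and unstable manifolds lie in $E^s$ and $E^u$. Therefore (7) holds for every Axiom A flow with strong transversality, including Morse–Smale systems and hyperbolic attractors. See [18] for these notions and their equivalence with $C^1$ structural stability.

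The last assumption is needed only for the bound that is uniform in time.

**Assumption 2.4** (Relaxation). There are finitely many disjoint trapping sets $K_s\subset K$ such that the orbit of almost every point of $K$ enters one of them. Moreover, there are $\beta>1$, $\ell\in\mathbb N$ and numbers $\mu_s$ such that

$$
\Big|\int(\varphi\circ\Phi_t-\mu_s)\,b\,dx\Big|\le C\|b\|_{C^\ell}(1+t)^{-\beta} \tag{8}
$$

for all $t\ge0$ and all smooth $b$ supported in $K_s$.

For Axiom A flows, almost every orbit converges to one of finitely many attractors [4], so only (8) has to be checked. It is immediate near a stable hyperbolic equilibrium. It also holds for the product of a linear contraction with a contact Anosov flow, since the latter mixes exponentially [15]. In general, (8) is the counterpart for smooth ensembles of decay of correlations, which is superpolynomial on the nontrivial basic sets of an open and dense set of Axiom A flows [9]. We keep it as a hypothesis.

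## 3. Long-time convergence of Monte Carlo estimators

We draw $M$ independent noise sequences and run each of them from $J$ independent copies of $U_0$, all draws being independent. We estimate $Z=\mathbb E\varphi(u(T))$ by

$$
\hat Z=\frac1{MJ}\sum_{i=1}^M\sum_{j=1}^J\varphi\big(U_N^{(i,j)}\big), \tag{9}
$$

and write $\operatorname{MSE}(\hat Z)=\mathbb E(\hat Z-Z)^2$. The estimator of [1] is the case $J=1$.

Assumptions 2.1 and 2.3 are in force, and $h$ is small. Constants never depend on $h$, $k$, $T$, $M$, $J$ or the realization of the noise. Up to Theorem 3.7, $U_0$ has a smooth density $\rho_0$ supported in $K$. We set $\psi_t=\varphi\circ\Phi_t$ and denote by $\rho_k$ the density of $U_k$ *conditional on the noise*.

The error is a sum of integrals of derivatives of $\psi_t$ against $\rho_k$. Both functions may have exponentially large derivatives. We show that they oscillate in different directions, so that these integrals stay bounded.

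For $x\in\mathbb R^d$ and $\eta\ne0$, let $\eta_t=D\Phi_t(x)^{-\top}\eta$. The quantity $\eta_t\cdot f(\Phi_t(x))$ does not depend on $t$. Given $\tau\ge1$, put

$$
e(x,\eta)=\frac{|\eta\cdot f(x)|}{|\eta|},\qquad g^\pm(x,\eta)=\frac{|\eta_{\pm\tau}|}{|\eta|}.
$$

**Lemma 3.1.** *For every sufficiently large $\tau$ there are $\kappa,t_*>0$ such that, for $x\in K':=\Phi_{t_*}(K)$,*

$$
e(x,\eta)\le\kappa\quad\Longrightarrow\quad\max\{g^+(x,\eta),g^-(x,\eta)\}\ge6. \tag{10}
$$

*Proof.* The set $\Sigma=\{(x,\eta):x\in A,\ e(x,\eta)=0\}$ is invariant. If $(x,\eta)\in\Sigma$ and $\eta_t$ were bounded on $\mathbb R$, the identity $\eta\cdot v=\eta_t\cdot D\Phi_t(x)v$ would make $\eta$ orthogonal to all three spaces in (7). So $\eta_t$ is unbounded. By compactness, there is $\tau_1$ such that $\max_{|t|\le\tau_1}|\eta_t|\ge2|\eta|$ on $\Sigma$.

Let $Y(s)=\max_{|t|\le s}|\eta_t|$. Applying the last inequality at a maximizer gives $Y(s+\tau_1)\ge2Y(s)$. Hence $Y(\tau)\ge2^{\lfloor\tau/\tau_1\rfloor}|\eta|$, and this maximum is attained within $\tau_1$ of $\pm\tau$. If $L_f$ is the Lipschitz constant of $f$, it follows that

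$$
\max\{g^+,g^-\}\ge \exp(-L_f\tau_1)\,2^{\lfloor\tau/\tau_1\rfloor}\ge7\quad\text{on }\Sigma
$$

for large $\tau$. If (10) failed for $\kappa=1/n$ and $t_*=n$ for every $n$, a limit of counterexamples with $|\eta|=1$ would contradict this bound. ∎

We fix $\tau,\kappa,t_*$ and define the cones

$$
\Gamma^\pm(x)=\{\eta: e\le\kappa,\ g^\pm\ge3\},\qquad \Gamma^0(x)=\{\eta: e\ge\kappa/2\}.
$$

**Lemma 3.2.** *There is $\delta\in(0,1/2]$ such that the following hold for $x,y\in K'$ and $\eta\neq0$.*

*(a) If $\eta\in\Gamma^\pm(x)$, $|y-\Phi_{\pm\tau}(x)|\le\delta$ and $|\zeta-\eta_{\pm\tau}|\le\delta|\eta|$, then $\zeta\in\Gamma^\pm(y)$ and $|\zeta|\ge2|\eta|$.*

*(b) If $|x-y|\le\delta$ and $|\zeta-\eta|\le\delta|\eta|$, then $\eta\in\Gamma^-(x)$ or $\zeta\in\Gamma^+(y)\cup\Gamma^0(y)$.*

*Proof.* Otherwise, take a convergent sequence of counterexamples with $|\eta|=1$ and $\delta\to0$.

In case (a), the limit satisfies $y=\Phi_{\pm\tau}(x)\in K'$ and $\zeta=\eta_{\pm\tau}$. Thus $|\zeta|\ge3$, $e(y,\zeta)\le\kappa/3$ and $g^\mp(y,\zeta)\le1/3$. By (10), $g^\pm(y,\zeta)\ge6$. The conclusion then holds near the limit, a contradiction.

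In case (b), the limit satisfies $e\le\kappa/2$ and $g^+,g^-\le3$, contradicting (10). ∎

We now localize. Under Assumption 2.4, choose smooth functions $0\le\omega_s\le1$ supported in $\operatorname{int}K_s$ and equal to one near $\Phi_1(K_s)$, and set $\omega=1-\sum_s\omega_s$.

Cover $K'$ by finitely many balls $B_j$ with centres $x_j\in K'$ and radius $\varepsilon\le\delta/6$. Write $W=\bigcup_jB_j$ and $\Gamma_j^\bullet=\Gamma^\bullet(x_j)$. By uniform continuity, a small $\varepsilon$ ensures the following.

- **(B1)** $W\subset K$ and $\Phi_\tau(\overline W)\subset\operatorname{int}K'$.
- **(B2)** $|\eta\cdot f(x)|\ge\kappa|\eta|/4$ for $x\in B_j$ and $\eta\in\Gamma_j^0$.
- **(B3)** If $\|H-\Phi_{\pm\tau}\|_{C^1}\le\varepsilon$, then $C_1^{-1}\le|\det DH|\le C_1$ for a fixed $C_1\ge1$. If also $x\in B_i$ and $H(x)\in B_j$, then $|x_j-\Phi_{\pm\tau}(x_i)|\le\delta$ and $\|DH(x)^{-\top}-D\Phi_{\pm\tau}(x_i)^{-\top}\|\le\delta/2$.
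- **(B4)** Under Assumption 2.4, the $3\varepsilon$-neighbourhood of $\operatorname{supp}\omega_s$ lies in $K_s$.

Choose $\chi_j\in C_c^\infty(B_j)$ with $0\le\chi_j\le1$ and $\sum_j\chi_j^2=1$ on an open set $V\supset K'$. For an integer $m$ and $\bullet\in\{+,-,0\}$, define through the Fourier transform

$$
[v]_\bullet=\max_j\ \sup_{R\ge1}\ R^m\,\|\widehat{\chi_jv}\|_{L^2(\Gamma_j^\bullet\cap\{|\eta|\ge R\})}. \tag{11}
$$

These seminorms are bounded by $C\|v\|_{H^m(W)}$. We also set

$$
\|\psi\|_+=\|\psi\|_\infty+[\psi]_++[\psi]_0,\qquad \|\rho\|_-=\|\rho\|_{L^1}+[\rho]_-.
$$

We use the non-stationary phase estimate [11, Theorem 7.7.1]. If $b\in C_c^\infty(W)$ and $|DH^\top\zeta-\eta|\ge c(|\zeta|+|\eta|)$ on $\operatorname{supp}b$, then

$$
\Big|\int b(x)\,\mathrm e^{\mathrm i(\zeta\cdot H(x)-\eta\cdot x)}dx\Big|\le C\|b\|_{C^n}(1+|\zeta|+|\eta|)^{-n}. \tag{12}
$$

Here $C$ depends only on $n$, $c$, $W$ and a bound for $\|DH\|_{C^n}$.

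**Lemma 3.3.** *Let $H$ be a smooth diffeomorphism with $\|H-\Phi_{\pm\tau}\|_{C^1}\le\varepsilon$, let $a\in C_b^\infty$, and let $v$ be smooth with $v=\sum_j\chi_j^2v$ on $H(W)$. Then*

$$
[a\,(v\circ H)]_\pm\le C_0\|a\|_\infty2^{-m}[v]_\pm+C\|v\|_{L^1(W)}. \tag{13}
$$

*The constant $C_0$ is independent of $m$, $a$ and $H$. The constant $C$ depends on $m$ and on bounds for finitely many derivatives of $a$ and $H$.*

*Proof.* We have

$$
\chi_ia\,(v\circ H)=\sum_jb_{ij}\,\big((\chi_jv)\circ H\big),\qquad b_{ij}=\chi_ia\,(\chi_j\circ H).
$$

Fix $R\ge1$ and split $\chi_jv=v_j'+v_j''$, where $\widehat{v_j'}$ is the restriction of $\widehat{\chi_jv}$ to $\Gamma_j^\pm\cap\{|\zeta|\ge2R\}$. By Plancherel's theorem and a change of variables, the Fourier transform of $b_{ij}(v_j'\circ H)$ has $L^2$ norm at most $C_1^{1/2}\|a\|_\infty(2R)^{-m}[v]_\pm$. Summing over $j$ gives the first term of (13).

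The Fourier transform of $b_{ij}(v_j''\circ H)$ at $\eta$ equals

$$
(2\pi)^{-d}\int\widehat{v_j''}(\zeta)\int b_{ij}(x)\,\mathrm e^{\mathrm i(\zeta\cdot H(x)-\eta\cdot x)}dx\,d\zeta.
$$

Let $\eta\in\Gamma_i^\pm$ with $|\eta|\ge R$, let $\widehat{v_j''}(\zeta)\ne0$, and let $x\in\operatorname{supp}b_{ij}$. Then $|\zeta-DH(x)^{-\top}\eta|\ge\delta|\eta|/2$, since otherwise (B3) and Lemma 3.2(a) would give $\zeta\in\Gamma_j^\pm$ and $|\zeta|\ge2R$. The same quantity is at least $|\zeta|-C|\eta|$. Hence (12) applies.

Take $n=m+2d$ and use $|\widehat{v_j''}|\le\|v\|_{L^1(W)}$. The Fourier transform is then at most $C\|v\|_{L^1(W)}|\eta|^{-m-d}$, which gives the second term. ∎

From now on we fix $m>2d+2$ such that $C_0C_12^{-m}\le1/2$. Under Assumption 2.4 we also require

$$
\beta':=\beta\,\frac{m-2d-2}{m+\ell}>1.
$$

**Lemma 3.4.** *For every $\varphi\in C_b^\infty$ we have $\sup_{t\ge0}\|\psi_t\|_+<\infty$. For $t_k\ge t_*+1$, the density $\rho_k$ is supported in $K'$ and $\|\rho_k\|_-\le C\|\rho_0\|_{H^m}$.*

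*Proof.* Since $\psi_{t+\tau}=\psi_t\circ\Phi_\tau$ and $\|\psi_t\|_\infty=\|\varphi\|_\infty$, (B1) and Lemma 3.3 give

$$
[\psi_{t+\tau}]_+\le\tfrac12[\psi_t]_++C.
$$

As $[\psi_t]_+$ is bounded for $t\le\tau$, it is bounded for all $t\ge0$.

Let $\eta\in\Gamma_j^0$. On $B_j$, the operator $\mathrm i(\eta\cdot f)^{-1}f\cdot\nabla$ leaves $\mathrm e^{-\mathrm i\eta\cdot x}$ unchanged. By (B2), $(\eta\cdot f)^{-1}$ and its derivatives are $O(|\eta|^{-1})$. We integrate by parts $m+d$ times with this operator. The only derivatives of $\psi_t$ that appear are

$$
(f\cdot\nabla)^l\psi_t=\big((f\cdot\nabla)^l\varphi\big)\circ\Phi_t,
$$

and they are bounded uniformly in $t$. Thus $|\widehat{\chi_j\psi_t}(\eta)|\le C|\eta|^{-m-d}$, and $[\psi_t]_0\le C$.

The statement on supports is (6). Let $n=\lceil\tau/h\rceil$ and $H=F_{k,n}^{-1}$, so that $\rho_{k+n}=|\det DH|\,(\rho_k\circ H)$. By (5), Lemma 3.3 applies with uniform constants, and gives

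$$
[\rho_{k+n}]_-\le\tfrac12[\rho_k]_-+C\|\rho_k\|_{L^1}\qquad(t_k\ge t_*+1).
$$

We have $\|\rho_k\|_{L^1}=\|\rho_0\|_{L^1}\le C\|\rho_0\|_{H^m}$. On bounded time intervals, (5) gives $\|\rho_k\|_{H^m}\le C\|\rho_0\|_{H^m}$. The claim follows by iteration. ∎

**Lemma 3.5.** *Let $\psi,a\in C_b^\infty$, let $\rho$ be real, smooth and supported in $K'$, and let $|\alpha|\le2$. Let $H$ be smooth, with $\|H-\mathrm{id}\|_{C^1}\le\varepsilon$ and $H(K')\subset V$. For $R\ge2$, let $w_R$ be the supremum of $|\widehat{\chi_j\psi}(\zeta)|$ over $|\zeta|\le R$ and over those $j$ for which $B_j$ meets $H(\operatorname{supp}a)$. Then*

$$
\Big|\int a\,\big((\partial^\alpha\psi)\circ H\big)\rho\,dx\Big|\le C\|a\|_{C^m}\|\rho\|_-\,R^{2d+2}\big(w_R+R^{-m}\|\psi\|_+\big), \tag{14}
$$

*where $C$ depends on $H$ only through a bound for $\|DH\|_{C^m}$. In particular, the integral is at most $C\|a\|_{C^m}\|\rho\|_-\|\psi\|_+$.*

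*Proof.* We may assume $\|a\|_{C^m}=1$. Write $\rho=\sum_i\chi_i(\chi_i\rho)$, and $\psi=\sum_j\chi_j(\chi_j\psi)$ on $V$. By Fourier inversion, the integral equals

$$
(2\pi)^{-2d}\sum_{i,j}\iint\widehat{\chi_j\psi}(\zeta)\,\overline{\widehat{\chi_i\rho}(\eta)}\,I_{ij}(\zeta,\eta)\,d\zeta\,d\eta,
$$

where

$$
I_{ij}(\zeta,\eta)=\int a(x)\chi_i(x)\,\partial_y^\alpha\big(\chi_j(y)\mathrm e^{\mathrm i\zeta\cdot y}\big)\big|_{y=H(x)}\,\mathrm e^{-\mathrm i\eta\cdot x}\,dx.
$$

A pair $(i,j)$ contributes only if $B_j$ meets $H(\operatorname{supp}a)$ and $|x_i-x_j|\le3\varepsilon\le\delta$. We always have

$$
|I_{ij}|\le C(1+|\zeta|)^2,\qquad |\widehat{\chi_j\psi}|\le C\|\psi\|_\infty,\qquad |\widehat{\chi_i\rho}|\le\|\rho\|_{L^1}.
$$

Call $(\zeta,\eta)$ *close* if $|\zeta-\eta|<\delta|\eta|$. In that case $|\zeta|/2\le|\eta|\le2|\zeta|$. Otherwise $|\zeta-\eta|\ge\frac\delta3(|\zeta|+|\eta|)$, so $|DH^\top\zeta-\eta|\ge\frac\delta6(|\zeta|+|\eta|)$, and (12) gives $|I_{ij}|\le C(1+|\zeta|+|\eta|)^{2-m}$.

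It follows that $\int|I_{ij}|\,d\eta\le C(1+|\zeta|)^{d+2}$. Hence the region $|\zeta|\le R$ contributes at most $CR^{2d+2}w_R\|\rho\|_{L^1}$. The pairs with $|\zeta|>R$ that are not close contribute at most $CR^{2d+2-m}\|\psi\|_\infty\|\rho\|_{L^1}$.

There remain the close pairs with $S<|\zeta|\le2S$, where $S=R,2R,4R,\dots$. By Lemma 3.2(b), each has $\eta\in\Gamma_i^-$ or $\zeta\in\Gamma_j^+\cup\Gamma_j^0$. We estimate the corresponding Fourier transform by the Cauchy–Schwarz inequality and (11), and the other one by its supremum. The contribution is at most

$$
C\,S^2\,S^d\,S^{d/2-m}\,\|\psi\|_+\|\rho\|_-.
$$

Summing over $S$ proves (14). The last assertion is the case $R=2$. ∎

The next lemma controls the part of the ensemble that has not yet reached an attractor.

**Lemma 3.6.** *Under Assumption 2.4 there is $\gamma>0$ such that $\|\omega\rho_k\|_-\le C\mathrm e^{-\gamma t_k}\|\rho_0\|_{H^m}$ for $t_k\ge t_*+1$.*

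*Proof.* Let $v_k=\omega\rho_k$, and let $n$ and $H$ be as in the proof of Lemma 3.4. The function $\rho_k-v_k$ is supported in $\bigcup_sK_s$, and by (5) the function $\omega$ vanishes on the image of this set under $F_{k,n}$. Therefore

$$
v_{k+n}=\omega\,|\det DH|\,(v_k\circ H).
$$

This recursion does not increase the $L^1$ norm. Iterating Lemma 3.3 gives

$$
\|v_{k+ln}\|_-\le2^{-l}\|v_k\|_-+C_2\|v_k\|_{L^1}, \tag{15}
$$

with $C_2$ independent of $l$. For fixed $l$, the recursion and (5) also give

$$
\|v_{k+ln}\|_{L^1}\le\int(\omega\circ F_{k,ln})\,v_k\,dx\le\int(\omega\circ\Phi_{l\tau})\,v_k\,dx+o(1)\|v_k\|_{L^1}.
$$

We apply Lemma 3.4 to the observable $\omega$, and Lemma 3.5 with $a=1$, $\alpha=0$ and $H=\mathrm{id}$. The last integral is then at most

$$
CR^{2d+2}\big(\|\omega\circ\Phi_{l\tau}\|_{L^1(K)}+R^{-m}\big)\|v_k\|_-.
$$

By Assumption 2.4 and dominated convergence, $\|\omega\circ\Phi_{l\tau}\|_{L^1(K)}\to0$ as $l\to\infty$. Choose first $R$ large, then $l$ large, and then $h$ small, so that

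$$
C_2\|v_{k+ln}\|_{L^1}\le\tfrac14\|v_k\|_-,\qquad 2^{-l}(1+C_2)\le\tfrac14.
$$

Two applications of (15) give $\|v_{k+2ln}\|_-\le\frac12\|v_k\|_-$. Since $\|v_k\|_-\le C\|\rho_0\|_{H^m}$ on bounded time intervals, the result follows. ∎

We come to the main result.

**Theorem 3.7.** *Let Assumptions 2.1 and 2.3 hold. There are $m$, $h_0>0$ and $C$ such that, for every smooth initial density $\rho_0$ supported in $K$, all $h\le h_0$, all $T=Nh$ and all $M,J\ge1$,*

$$
|\mathbb E\hat Z-Z|\le C\|\rho_0\|_{H^m}\,\Lambda\,h^{\min\{2p,q\}}
$$

*and*

$$
\operatorname{MSE}(\hat Z)\le C\|\rho_0\|_{H^m}^2\Big(\Lambda^2h^{2\min\{2p,q\}}+\frac{\Lambda h^{2p}}M\Big)+\frac{\|\varphi\|_\infty^2}{MJ}, \tag{16}
$$

*with $\Lambda=T$. If Assumption 2.4 also holds, the same is true with $\Lambda=1$.*

*Proof.* For $0\le k<N$, put $t=T-t_{k+1}$. Let $H=\Phi_h+\sigma\Delta_k$ with $0\le\sigma\le1$. This map is $O(h)$-close to the identity in every $C^n$ norm. We claim that, for $1\le|\alpha|\le2$,

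$$
\Big|\int a\,\big((\partial^\alpha\psi_t)\circ H\big)\rho_k\,dx\Big|\le c_k\|a\|_{C^m}, \tag{17}
$$

with deterministic numbers $c_k$ satisfying

$$
c_k\le C\|\rho_0\|_{H^m},\qquad h\sum_{k<N}c_k\le C\Lambda\|\rho_0\|_{H^m}.
$$

If $t_k<t_*+1$, substitute $y=H(x)$ and integrate by parts. The integral is at most $C\|a\|_{C^2}\|\rho_k\|_{H^2}\le C\|a\|_{C^2}\|\rho_0\|_{H^m}$. If $t_k\ge t_*+1$, Lemmas 3.4 and 3.5 give (17) with $c_k=C\|\rho_0\|_{H^m}$. This proves the claim for $\Lambda=T$.

Under Assumption 2.4 we improve the estimate for $t_k\ge t_*+1$ by inserting $1=\omega+\sum_s\omega_s$. By Lemmas 3.5 and 3.6, the term containing $\omega\rho_k$ is at most $C\mathrm e^{-\gamma t_k}\|a\|_{C^m}\|\rho_0\|_{H^m}$.

In the term containing $\omega_s$ we may replace $\psi_t$ by $\psi_t-\mu_s$, because $\alpha\ne0$. We apply (14) with amplitude $a\omega_s$. By (B4), the relevant balls lie in $K_s$, so (8) gives $w_R\le CR^\ell(1+t)^{-\beta}$. The choice $R=2(1+t)^{\beta/(m+\ell)}$ shows that we can take

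$$
c_k=C\|\rho_0\|_{H^m}\big(\mathrm e^{-\gamma t_k}+(1+T-t_{k+1})^{-\beta'}\big).
$$

Since $\beta'>1$, the claim holds with $\Lambda=1$.

Now let $X=\int\varphi\rho_N\,dx$ be the expectation of $\varphi(U_N)$ conditional on the noise. Telescoping gives

$$
X-Z=\sum_{k<N}d_k,\qquad d_k=\int\big(\psi_{T-t_{k+1}}\circ(\Phi_h+\Delta_k)-\psi_{T-t_{k+1}}\circ\Phi_h\big)\rho_k\,dx.
$$

Taylor's formula of first order, with integral remainder, and (17) give

$$
|d_k|\le Cc_k\|\Delta_k\|_{C^m}.
$$

Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$. Then $\rho_k$ is $\mathcal F_k$-measurable, while $\Delta_k$ is independent of $\mathcal F_k$. We expand to second order and take the conditional expectation of the linear term before applying (17). By (4),

$$
|\mathbb E(d_k\mid\mathcal F_k)|\le Cc_k\big(\|\mathbb E\Delta_k\|_{C^m}+\mathbb E\|\Delta_k\|_{C^m}^2\big)\le Cc_kh^{r+1}.
$$

Summing over $k$ proves the bound on the bias.

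The variables $d_k-\mathbb E(d_k\mid\mathcal F_k)$ are martingale differences, and hence are orthogonal. Therefore

$$
\begin{aligned}
\mathbb E(X-Z)^2&\le C(h^{2p+1}+h^{2q+2})\sum_kc_k^2+C\Big(h^{r+1}\sum_kc_k\Big)^2\\
&\le C\|\rho_0\|_{H^m}^2\big(\Lambda h^{2p}+\Lambda^2h^{2r}\big),
\end{aligned} \tag{18}
$$

where we used $h\le\Lambda$. Finally, the law of total variance gives

$$
\operatorname{MSE}(\hat Z)=(\mathbb EX-Z)^2+\frac{\operatorname{Var}X}M+\frac{\mathbb E\operatorname{Var}(\varphi(U_N)\mid\mathcal F_N)}{MJ}, \tag{19}
$$

and (16) follows. ∎

In the basin of a stable equilibrium or cycle, no initial density is needed. We write $\operatorname{Var}U_0=\mathbb E|U_0-\mathbb EU_0|^2$.

**Theorem 3.8.** *Let Assumption 2.1 hold, and let $K$ be a trapping set for which $A$ is a hyperbolic attracting equilibrium or periodic orbit. For small $h$ and every $U_0$ with values in $K$, random or deterministic,*

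$$
\operatorname{MSE}(\hat Z)\le C\Big(\Lambda^2h^{2r}+\frac{\Lambda h^{2p}}M+\frac{\operatorname{Var}U_0}{MJ}\Big), \tag{20}
$$

*where $\Lambda=1$ for an equilibrium and $\Lambda=T$ for a periodic orbit.*

*Proof.* Choose a compact neighbourhood $\tilde K$ of $K$ with $\Phi_1(\tilde K)\subset K$. By (5) and (6), it contains the segments joining $\Phi_h(U_k)$ to $U_{k+1}$. For an equilibrium, the first and second variational equations give $|\nabla\psi_t|+|\nabla^2\psi_t|\le C\mathrm e^{-ct}$ on $\tilde K$.

On a periodic orbit we have $\mathbb R^d=E^s\oplus\mathbb Rf$, with exponential contraction on $E^s$. Let $(x,\eta)\in\Sigma$, let $y=\Phi_{-\tau}(x)$, and let $v^s$ be the component of a vector $v$ in $E^s(y)$. Then

$$
|\eta_{-\tau}\cdot v|=|\eta\cdot D\Phi_\tau(y)v^s|\le C\mathrm e^{-c\tau}|\eta||v|.
$$

Taking $\tau$ large, and then $\kappa$ small and $t_*$ large, we obtain $g^-<2$ whenever $x\in K'$ and $e\le\kappa$. By (10), $\Gamma_j^+\cup\Gamma_j^0=\mathbb R^d\setminus\{0\}$. Lemma 3.4 now bounds $\chi_j\psi_t$ in $H^{m-1}\subset C^2$, uniformly in $t$. Since $\Phi_{t_*+1}(\tilde K)\subset K'$, the functions $\psi_t$ are bounded in $C^2(\tilde K)$.

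In both cases, (17) holds for any conditional law in place of $\rho_k\,dx$, with $c_k\le C$ and $h\sum_kc_k\le C\Lambda$. The bias estimate and (18) follow, without the factor involving $\rho_0$. The last numerator in (19) is at most

$$
2\operatorname{Var}\psi_T(U_0)+2\,\mathbb E\big(\varphi(U_N)-\psi_T(U_0)\big)^2.
$$

The first term is at most $C\operatorname{Var}U_0$, because $\psi_T$ is Lipschitz on $K$ uniformly in $T$. The second is bounded by (18), applied conditionally on $U_0$. ∎

*Remark 3.9.* With no dynamical assumption, (17) holds with $c_k=C\mathrm e^{CT}$, and the last proof recovers (3) in every dimension. By contrast, the first two terms of (16) tend to zero whenever $Th^r\to0$, and for arbitrary $T$ under Assumption 2.4. This remains true for $M=1$, so only the initial value has to be sampled repeatedly.

*Remark 3.10.* Let $\xi_k\sim\mathcal N(0,Qh^{2p+1})$ and $0<a<a'<2p-1$. Setting $\xi_k$ to zero when $|\xi_k|>h^{p+(1-a')/2}$ produces noise satisfying Assumption 2.1. A given sequence is changed with probability at most $CN\exp(-ch^{-a'})$. Since $\varphi$ is bounded, (16) and (20) hold for Gaussian noise after doubling the right-hand side and adding $CT\exp(-h^{-a})$.

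*Remark 3.11.* The proofs use only (4) and the independence of the maps $G_k$. They therefore cover the random time step method $G_k=\Psi_{H_k}$ of [2] when $\mathbb EH_k=h$ and $|H_k-h|\le Ch^{p+1/2}$. In that case (4) follows from Taylor's formula in the step size.

## 4. Bayesian inference over long time windows

Let $f$ depend on a parameter $\theta$ in a compact set $\Theta\subset\mathbb R^n$, continuously in every $C^\ell$ norm, and let $\mathcal Q$ be a prior on $\Theta$. The initial state is unknown and has a smooth density $\rho_0$ supported in $K$. We observe the solution at $D$ grid times $0<t_{k_1}<\dots<t_{k_D}=T$, with independent centred Gaussian errors of positive definite covariance $\Xi$.

For data $y_1,\dots,y_D$, the likelihood is proportional to

$$
\mathcal L(\theta)=\mathbb E\prod_{i=1}^D\varphi_i\big(u(t_{k_i},\theta)\big),\qquad \varphi_i(x)=\exp\big(-\tfrac12|\Xi^{-1/2}(y_i-x)|^2\big).
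$$

Let $\hat{\mathcal L}(\theta)$ be the average of $\prod_i\varphi_i(U_{k_i})$ over the $MJ$ trajectories in (9). Let $\pi\propto\mathcal L\mathcal Q$ and $\hat\pi\propto\hat{\mathcal L}\mathcal Q$ be the exact and approximate posteriors.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let Assumption 2.3 hold with the same $K$ for every $\theta\in\Theta$. For small $h$, the Hellinger distance satisfies*

$$
\mathbb E\,d_{\rm Hell}(\pi,\hat\pi)^2\le C\Big(T^2h^{2r}+\frac{Th^{2p}}M+\frac1{MJ}\Big). \tag{21}
$$

*The constant may depend on $D$, the data and $\rho_0$, but not on the observation times.*

*Proof.* We first bound $\mathbb E(\hat{\mathcal L}-\mathcal L)^2$ for fixed $\theta$. Define

$$
\psi^{(k)}=\prod_{k_i>k}\varphi_i\circ\Phi_{t_{k_i}-t_{k+1}},\qquad \tilde\rho_0=\rho_0,\qquad \tilde\rho_{k+1}=\Big(\prod_{k_i=k+1}\varphi_i\Big)(G_k)_*\tilde\rho_k,
$$

where $(G_k)_*$ is the push-forward of densities. Then

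$$
\mathbb E\Big(\prod_i\varphi_i(U_{k_i})\,\Big|\,\mathcal F_N\Big)-\mathcal L=\sum_{k<N}\int\big(\psi^{(k)}\circ G_k-\psi^{(k)}\circ\Phi_h\big)\tilde\rho_k\,dx.
$$

We check that Lemma 3.4 holds for these functions. A product $\prod_i\varphi_i\circ\Phi_{s_i}$ equals $a\,(\psi'\circ\Phi_\tau)$, where $a$ collects the factors with $s_i<\tau$, and $\psi'$ is the product of the other factors with times $s_i-\tau$. Here $|a|\le1$, and the derivatives of $a$ are uniformly bounded. Iterating (13) down to the empty product bounds $[\psi^{(k)}]_+$. Leibniz' rule bounds $(f\cdot\nabla)^l\psi^{(k)}$, and hence $[\psi^{(k)}]_0$.

Likewise, the amplitude that takes $\tilde\rho_k$ to $\tilde\rho_{k+\lceil\tau/h\rceil}$ is $|\det DH|$ times at most $D$ factors, each bounded by one and with uniformly bounded derivatives. Also $\|\tilde\rho_k\|_{L^1}\le1$. The proof of Theorem 3.7 therefore bounds $\mathbb E(\hat{\mathcal L}-\mathcal L)^2$ by the right-hand side of (21).

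To obtain uniformity in $\theta$, fix $\theta_0$ and keep its $\tau$, $K'$, balls and cones. For $\theta$ near $\theta_0$ and small $h$, the exact and numerical maps used in Lemma 3.4 remain $\varepsilon$-close in $C^1$ to the maps $\Phi_{\pm\tau}$ of $\theta_0$. Property (B1) and the inclusion $F_{k,n}(K)\subset K'$ for $nh\ge t_*+1$ persist, and (B2) holds with $\kappa/8$. All derivative bounds are uniform. So the constants and $h_0$ are locally uniform in $\theta$, and hence uniform on $\Theta$.

Finally, all trajectories stay in a fixed compact set, so $\mathcal L$ and $\hat{\mathcal L}$ take values in $[c,1]$ for some $c>0$. With norms in $L^2(\mathcal Q)$,

$$
\sqrt2\,d_{\rm Hell}(\pi,\hat\pi)=\bigg\|\frac{\mathcal L^{1/2}}{\|\mathcal L^{1/2}\|}-\frac{\hat{\mathcal L}^{1/2}}{\|\hat{\mathcal L}^{1/2}\|}\bigg\|\le\frac{2\|\mathcal L^{1/2}-\hat{\mathcal L}^{1/2}\|}{\|\mathcal L^{1/2}\|}\le C\|\mathcal L-\hat{\mathcal L}\|.
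$$

Squaring and taking expectations gives (21). ∎

## 5. Two test problems

**Linear growth is attained.** Identify $\mathbb R^2$ with $\mathbb C$ and consider

$$
z'=(1-|z|^2+\mathrm i|z|^2)z,\qquad K=\{1/2\le|z|\le2\}.
$$

The set $A$ is the unit circle. Near $K$, let $\varphi(z)=\exp(\mathrm i(\arg z+\log|z|))$; the theorems apply to its real and imaginary parts. We have $\varphi\circ\Phi_t=\mathrm e^{\mathrm it}\varphi$, and the Laplacian of $\varphi$ is $-2\varphi/|z|^2$. Runge–Kutta methods commute with rotations, so

$$
\varphi(\Psi_h(z))=\mathrm e^{\mathrm ih}\varphi(z)\big(1+\mathrm ic(|z|)h^{q+1}+O(h^{q+2})\big)
$$

for a real continuous function $c$. For the explicit Euler method, expanding $\log(1+\mathrm ih)$ gives $c(1)=1/2$.

Take centred noise with covariance $h^{2p+1}I$ and $|\xi_k|\le Ch^{p+1/2}$. Put $E_k=\mathrm e^{-\mathrm it_k}\mathbb E\varphi(U_k)$ and $b_h=\mathrm ic(1)h^q-h^{2p}$. Taylor's formula gives

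$$
E_{k+1}=(1+hb_h)E_k+h^{r+1}\epsilon_k.
$$

The $\epsilon_k$ are bounded. They tend to zero as $h\to0$ and $t_k\to\infty$, since $|U_k|\to1$ by (6). Hence, as $T\to\infty$ with $Th^r\to0$,

$$
\mathrm e^{-\mathrm iT}(\mathbb E\hat Z-Z)=E_N-E_0=Tb_hE_0+o(Th^r).
$$

Any initial law concentrated near $z=1$ has $E_0\ne0$. The bias is then of exact order $Th^r$ whenever $2p\le q$ or $c(1)\ne0$. If $U_0=1$ and $2p\le q$, we also obtain $\operatorname{Var}\varphi(U_N)=1-|E_N|^2\sim2Th^{2p}$. Thus the bias bound of Theorem 3.7 and the first two terms of (20) are sharp.

**Transversality cannot be dropped.** For $\lambda\ge48$, consider

$$
x'=x-x^3,\qquad y'=\lambda(2x^2-1)y-y^3,\qquad K=[-2,2]\times[-\lambda,\lambda].
$$

All equilibria are hyperbolic, and Assumption 2.4 holds with the four sinks $(\pm1,\pm\sqrt\lambda)$. Condition (7) fails on the saddle connections $\{0<|x|<1,\ y=0\}$.

Let $\rho_0$ be smooth, supported in $K\cap\{y>0\}$, and positive at $(0,1)$. Let $\varphi\ge0$ vanish for $y\ge0$ and equal one for $y\le-1$. Then $Z=0$ for every $T$. We use the explicit Euler method with $\xi_k=(0,\pm\sigma)$, where $\sigma=h^{p+1/2}$ and the signs are equally likely. Write $U_k=(x_k,y_k)$, and set $L=\log(1/\sigma)$ and $N=\lceil20L/(\lambda h)\rceil$. We show that, for small $h$,

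$$
\mathbb E\hat Z-Z\ge c\,h^{(14p+7)/\lambda},\qquad\text{although } T=O(\log(1/h)). \tag{22}
$$

Fix $x_0\in[\sigma^{14/\lambda}/4,\ \sigma^{14/\lambda}/2]$. This range has probability at least $c\sigma^{14/\lambda}$. The sequence $x_k$ increases in $(0,1)$, and $x_k\le1/2$ for $t_k\le14L/\lambda$. It grows by a factor at least $1+0.99h$ per step while $x_k\le1/10$, and then reaches $\sqrt3/2$ in bounded time. Hence $x_k^2\ge3/4$ for $t_k\ge15L/\lambda$.

Let $\tilde y_k$ solve the same recursion as $y_k$, with $\tilde y_0=0$. The derivative of the step with respect to $y$ is positive. It is at most $1-h\lambda/2$ until time $14L/\lambda$, and at most $1+h\lambda$ afterwards. Thus

$$
|y_N-\tilde y_N|\le C\mathrm e^{-7L+6L}\to0.
$$

Pair the noise sequences by flipping the first sign after time $15L/\lambda$. The two versions of $\tilde y$ then differ by $2\sigma$. While both lie in $[-2,2]$, their gap grows by a factor at least $1+h\lambda/4$ per step. By time $T$ it would exceed $c\sigma^{-1/4}>4$, so one of them leaves $[-2,2]$. It cannot return, since the step is increasing in $y$, the outward drift at $\pm2$ is at least $\lambda-8$, and $\sigma=o(h)$.

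It follows that $|\tilde y_N|>2$ with probability at least $1/2$. By symmetry, $\tilde y_N<-2$ with probability at least $1/4$, and then $\varphi(U_N)=1$. This proves (22).

Here $r=1$. For $\lambda>14p+7$, no bound on the bias of the form $Ch$ times a polynomial in $T$ can hold. The same pairing argument for $u'=u-u^3$, with $U_0=0$ and $\varphi(u)=u^2$, gives a bias of order one at a time $O(\log(1/h))$. Thus Theorem 3.7 also does not extend to arbitrary deterministic initial values.

## 6. Conclusion

For structurally stable dissipative ODEs with a smooth initial density, Monte Carlo estimators drawn from probabilistic integrators retain their full order in $h$ over long times. The bias and the variance due to the noise grow at most linearly in $T$, and they stay bounded when ensembles relax fast enough near each attractor. Deterministic initial values are covered in the basins of stable equilibria and cycles, and the linear estimate carries over to posterior distributions. Without transversality, the exponential growth allowed by the earlier bounds can actually occur.
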